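# Verification and Synthesis for Black-Box Stochastic Programs at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for verification and synthesis of finite-horizon Markov decision processes with continuous states and actions that can only be simulated. When only the initial state is nondeterministic, bandit methods guarantee an error of roughly $N^{-1/(d+2)}$ after $N$ runs, where $d$ is the near-optimality dimension. We remove $d$ from the exponent, and allow nondeterminism at every step, when the simulator is a loop-free program with real constants and bounded or Gaussian-mixture noise. The program and its constants are unknown, and it may be discontinuous or partly deterministic. A single algorithm attains error $N^{-1/2}\ln^C N$ on every such model, with $C$ depending on the model. More strongly, it learns the probability of every event, under every scheduler of polynomial resolution, almost as accurately as if the whole budget had been spent on that event and scheduler. The exponent $1/2$ is optimal, and the result fails for general Lipschitz models with finitely many parameters.

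## 1 Introduction

Monte Carlo simulation estimates the failure probability of a Markov chain to within about $N^{-1/2}$, however large or irregular the chain is. Nondeterminism appears to destroy this property, because the worst case has to be searched for. Musavi, Sun, Mitra, Dullerud and Shakkottai [1] cast the search over initial states or parameters as a continuum-armed bandit problem. Their algorithm HOO-MB, a batched form of HOO [2], comes with a regret bound of order $N^{-1/(d+2)}$ up to logarithms. They ask how partial knowledge of a model can control the smoothness parameters that determine $d$, and they leave general Markov decision processes (MDPs) open.

Exponents of this type persist for parameter-free bandit algorithms [3,4] and for adaptive discretization of MDPs [5]. Better ones are known for special shapes of the maximum [6] and under high-order smoothness [7,8]. Parametric rates for MDPs are known for dynamics linear in given features [9], for smooth dynamics under an identifiability condition [10], and for classes with a small decision-estimation coefficient [11]. Programs with branches need not satisfy any of these conditions. Even a single ReLU has a worst-case exponent that deteriorates with the dimension [12]. The instance-wise asymptotic theory of [13] assumes finitely many decisions.

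In this paper we show that it is enough to know that *the simulator is a program*. For the class made precise in Section 2, we prove three results.

1. From $N$ runs one can learn a model that predicts each probability $p$ with error $\tilde O(\sqrt{p/N}+1/N)$. This holds simultaneously for all Borel events and all schedulers of resolution $N^{-A}$, for any chosen $A$ (Theorem 1).
2. A parameter-free algorithm estimates the optimal value and returns a scheduler, both with error $\tilde O(N^{-1/2})$. No continuity or identifiability is assumed (Theorem 2).
3. The exponent $1/2$ cannot be improved, and having finitely many parameters does not suffice to attain it (Theorem 3).

The bounds count runs, not computation, and their constants depend on the model.

Our algorithm refines a neighborhood in the space of *models*. The main step is to show that this space splits into countably many parts, each having only polylogarithmically many distinguishable models in any neighborhood at any scale. The proof uses o-minimal geometry. It does not need value functions to be definable, because definability up to logarithmic factors survives the Bellman recursion.

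Several ingredients are borrowed. Estimation through local entropy is due to Le Cam and Birgé [14], and our selection rule adapts that of Yatracos [15]. Countable decompositions were used for target-dependent rates in active learning [16], and smoothed actions were used for bandits in [17]. Volumes of neighborhoods of a model are central to singular learning theory [18]. Appendix C uses a variant of probabilistic bisimulation metrics [19].

## 2 Model and problem statement

An MDP $M$ has states in $\mathbb R^s$, actions in $[0,1]^n$, a Borel kernel $P(\cdot\mid x,a)$ and a horizon $k$. The numbers $s,n,k$ are known. An *execution* is a sequence $\alpha=x_0a_0x_1\cdots x_k$ with $x_0=0$. In one *run*, the verifier supplies the actions one at a time and observes the states exactly.

The state can store the time, design parameters, and the verdicts of a black-box safety monitor. The nondeterministic Markov chains of [1] are the case where the first action selects the initial state or parameter and later actions have no effect.

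A *cube* is an axis-parallel cube of positive side in $[0,1]^n$. A *scheduler of resolution* $\delta\in[0,1]$ is a Borel map from histories to cubes of side at least $\delta$. The action is drawn uniformly from the selected cube. Let $\Pi_\delta$ be the set of these schedulers, and let $\mathbb P_M^\pi$ be the law of the execution under $\pi$. The only member of $\Pi_1$ is called *random testing*.

**Verification and synthesis.** Given a reward $r(\alpha)\in[0,1]$, put
$$V_\delta=\sup_{\pi\in\Pi_\delta}\mathbb E_M^\pi r,\qquad V^*=V_0 .$$
For verification, $r$ indicates that the unsafe set is hit. For synthesis, it is the design objective. After $N$ runs the algorithm returns an estimate $\hat V$ and a scheduler $\hat\pi$, whose regret is $S_N=V^*-\mathbb E_M^{\hat\pi}r$.

We have $V_\delta=W_0^\delta$, where $W_k^\delta=r$ and, for a history $h$ ending in $x_t$,
$$W_t^\delta(h)=\sup_{\operatorname{side}(C)\ge\delta}\ \operatorname*{avg}_{a\in C}\int W_{t+1}^\delta(h\,a\,y)\,P(dy\mid x_t,a).\tag{1}$$
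The average is continuous in $C$. So countably many cubes suffice, and nearly optimal Borel schedulers exist.

For $\delta=0$ the supremum in (1) is the essential supremum over $a$. Thus $V^*$ disregards only null sets of actions. This is unavoidable, since a failure triggered by one unknown real action cannot be found. Under the smoothness assumption of [1], with cells of positive volume, $V^*$ is the ordinary supremum studied there.

**Programs.** *Subanalytic* will always mean globally subanalytic, that is, first-order definable from real constants, arithmetic, order, and analytic functions restricted to compact boxes. *Definable* means that the unrestricted exponential is allowed too. These are the structures $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$. Both are closed under composition, case distinctions, suprema and limits.

**Definition 1.** A *template* is a subanalytic map $F(\theta,x,a,\xi)$. Here $\theta\in\mathbb R^p$, and the seed $\xi$ has independent coordinates, each uniform on $(0,1)$ or standard normal. The MDP $M_\theta$ has next state $F(\theta,x,a,\xi)$, and its kernel is denoted $P_\theta$. We require a definable likelihood ratio $\Lambda(\theta,\theta',x,a,y)\in[0,\infty]$, meaning that
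$$P_\theta(\Lambda=\infty\mid x,a)=0,\qquad P_{\theta'}(dy\mid x,a)=\Lambda\,P_\theta(dy\mid x,a)\ \text{ on }\{\Lambda<\infty\}.$$
Fix any countable *catalog* of templates. An MDP is *tame* if it equals $M_\theta$ for some template in the catalog and some $\theta$.

**Proposition 1.** *The requirement on $\Lambda$ holds automatically if (a) all coordinates of $\xi$ are uniform, or (b) $P_\theta(\cdot\mid x,a)$ is a finite Gaussian mixture with subanalytic weights, means and covariances, of any ranks.*

*Proof.* (a) Probabilities of balls are volumes of a bounded subanalytic family, so they are definable by the theorem of Comte, Lion and Rolin [20]. Let $\Lambda$ be the limit of the ratio of the $P_{\theta'}$- and $P_\theta$-probabilities of balls shrinking to $y$, and $\infty$ where this is undefined. The Besicovitch differentiation theorem gives the required properties.

(b) Let $\phi_{\theta,j}(y)$ be the weighted sum of the densities of the rank-$j$ components. Each density is taken on its affine support and is zero elsewhere. At the least $j$ with $\phi_{\theta,j}(y)+\phi_{\theta',j}(y)>0$, put $\Lambda=\phi_{\theta',j}(y)/\phi_{\theta,j}(y)$. If there is no such $j$, put $\Lambda=\infty$. This works because a component gives no mass to affine subspaces of lower dimension. ∎

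Consider loop-free programs built from arithmetic, roots, comparisons, branches, and a countable library of analytic functions on compact boxes. Once their constants are replaced by a vector $\theta$, there are countably many such programs. So **one catalog contains all of them**, with either kind of noise and arbitrary real constants. This covers switched and saturated dynamics, ReLU controllers, and discrete or truncated Gaussian disturbances. The two kinds of step can alternate in time, so a Gaussian draw may be processed by any such program once it is recorded in the state.

The algorithm knows the catalog, but neither the template nor $\theta$.

### 2.1 A simple example

The randomly moving particle of [1], with unknown variance, is of type (b). For an example of type (a), let one step end in a collision when $|a_1-\theta a_2|\le\xi^q$, where $\theta\in(0,1)$ and $q$ is a positive integer. The collision probability is $1-|a_1-\theta a_2|^{1/q}$. Covering its ridge by cubes on which it varies by $\varepsilon$ takes about $\varepsilon^{-q(n-1)}$ cubes, so the exponent in [1] can be arbitrarily small. Yet there is only one number to learn.

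Searching over models has its own difficulty. Consider the spikes with collision probability
$$\tfrac12+(\theta_0-\|a-\theta'\|_\infty)_+ .$$
For each small $t$, there are about $t^{-n}$ disjoint spikes of height $\theta_0=t$, and testing one reveals nothing about the others. This obstruction disappears at small scales on each of the sets $\{\theta_0\le0\}$ and $\{\theta_0\ge1/j\}$. We will show that every template admits a decomposition of this kind.

## 3 Verification and Synthesis with Hierarchical Model Selection

A *test* of resolution $\delta$ is a pair $(\pi,E)$, with $\pi\in\Pi_\delta$ and $E$ a Borel set of executions. Define
$$D_\delta(M,M')=\sup_{(\pi,E)}\Big|\sqrt{\mathbb P_M^\pi(E)}-\sqrt{\mathbb P_{M'}^\pi(E)}\Big| .$$
This is a pseudometric bounded by $1$, and it grows as $\delta$ decreases. We refine accuracy and resolution together. For a fixed integer $B\ge1$, write $\Delta_t=D_{t^B}$.

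**Definition 2.** A set $Z$ of MDPs is *$(B,C)$-regular* if the following holds for all $t\in(0,1]$ and $M\in Z$. Every subset of $\{M'\in Z:\Delta_t(M,M')\le6t\}$ whose members are pairwise more than $t/2$ apart in $\Delta_{t/2}$ has at most $C\ln^C(e/t)$ elements.

The next lemma is the main technical result. Its proof is in Appendix B.

**Lemma 1 (Decomposition).** *For each template and each $B$ there are countably many maps $Z$, called pieces, with the following properties.*

1. *Each piece has constants $m,C$ and maps every $m$-tuple $c$ of executions to a $(B,C)$-regular set $Z(c)$.*
2. *For every $\theta$, some piece satisfies $M_\theta\in Z(c)$ with positive probability when $c$ is obtained by random testing of $M_\theta$.*

The dependence on $c$ handles degenerate noise. In the update $x'=x+\theta$, any two values of $\theta$ give models at distance $1$, but one run determines $\theta$.

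### 3.1 Hierarchical model selection with mini-batches

The algorithm HMS takes a budget $N$ and an integer $A\ge1$. Put $\ell=\lceil\log_2N\rceil$ and $B=3A$. List the pieces of all templates in the catalog as $Z^1,Z^2,\dots$.

> **Select$(H,\delta,\tau)$**, for a finite set $H$ of models.
> 1. For each pair in $H$, choose a test that attains their distance $D_\delta$ to within $\tau$.
> 2. Run each test on the simulator in a batch of $b=\lceil4\tau^{-2}\ln N\rceil$ runs, obtaining a frequency $\hat p(\pi,E)$.
> 3. Return the $M'\in H$ that minimizes the largest discrepancy $|\sqrt{\mathbb P_{M'}^\pi(E)}-\sqrt{\hat p(\pi,E)}|$ over these tests.
>
> **Refine$(Z)$.** Pick $M^{(0)}\in Z$. For $j=0,\dots,\ell-1$, with $t=2^{-j}$:
> 1. Let $H$ be a maximal subset of $\{M'\in Z:\Delta_t(M^{(j)},M')\le6t\}$ with pairwise $\Delta_{t/2}$-distances greater than $t/2$.
> 2. Set $M^{(j+1)}=\text{Select}(H,(t/2)^B,t/2)$.
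>
> Return the last model computed within the allotted budget.
>
> **HMS$(N,A)$.**
> 1. Draw $\ell^2$ blocks of $\ell$ executions by random testing.
> 2. For each block and each piece $Z^i$ with $i\le\ell$ and $m\le\ell$, let $c$ be the first $m$ executions of the block. If $Z^i(c)\ne\emptyset$, run Refine$(Z^i(c))$ with budget $N/(3\ell^3)$.
> 3. With $H$ the set of outputs, return Select$(H,N^{-A},\ell^4/\sqrt N)$.

For large $N$, each of the three stages uses at most $N/3$ runs. If the budget is insufficient or $H$ is empty, HMS returns an arbitrary model.

The choices can be made measurably. For each $\delta>0$, one countable list of tests attains the supremum $D_\delta$ for all pairs of models. It consists of events and schedulers that are constant on finitely many rational boxes, with cubes taken from a countable dense set. Hence $D_\delta$ is Borel in the parameters. The sets $H$ can then be built greedily by Jankov–von Neumann selection.

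### 3.2 Analysis of the error bound

**Theorem 1.** *For every tame MDP $M$ and every $A$, there are $C,N_0$ such that for $N\ge N_0$, with probability at least $1-1/N$, the output $\hat M$ of HMS$(N,A)$ satisfies*
$$D_{N^{-A}}(\hat M,M)\le\varepsilon_N:=\frac{\ln^CN}{\sqrt N}.$$
*In particular, for all $\pi\in\Pi_{N^{-A}}$ and all Borel events $E$,*
$$\big|\mathbb P_{\hat M}^\pi(E)-\mathbb P_M^\pi(E)\big|\le2\varepsilon_N\sqrt{\mathbb P_M^\pi(E)}+\varepsilon_N^2 .$$

*Proof.* The Chernoff bound and the inequality $\mathrm{KL}(q\,\|\,p)\ge(\sqrt q-\sqrt p)^2$ show that a batch has $|\sqrt{\hat p}-\sqrt p|>\tau$ with conditional probability at most $2e^{-b\tau^2}\le2N^{-4}$. There are at most $N$ batches. So, except with probability $2N^{-3}$, all of them are accurate to within their $\tau$. Assume this from now on.

Consider a call of Select. Let $M^\circ\in H$ be closest to $M$, at distance $\gamma$, and let $M'$ be the output. The discrepancy of $M^\circ$ is at most $\gamma+\tau$, and hence so is that of $M'$. The test chosen for this pair gives $D_\delta(M',M^\circ)\le2(\gamma+\tau)+\tau$. Therefore
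$$D_\delta(M',M)\le3\gamma+3\tau.\tag{2}$$

By Lemma 1, a fixed piece $Z^i$ contains $M$ with some probability $q>0$. For large $N$, at least one block has $M\in Z^i(c)$, except with probability $(1-q)^{\ell^2}$. In the corresponding call of Refine we claim that
$$\Delta_{2^{-j}}(M^{(j)},M)\le6\cdot2^{-j}.$$
This is trivial for $j=0$. If it holds for $j$, then maximality of $H$ gives $\gamma\le t/2$, and (2) proves it for $j+1$.

By regularity, each level of this call uses $\ell^{O(1)}$ tests. Reaching level $J$ therefore costs at most $4^J\ell^{O(1)}$ runs. The last level reached satisfies $2^{-J}\le N^{-1/2}\ell^{O(1)}\le N^{-1/3}$ for large $N$, and its resolution is $2^{-BJ}\le N^{-A}$.

Thus the final set $H$ contains a model within $N^{-1/2}\ell^{O(1)}$ of $M$ in $D_{N^{-A}}$. Apply (2) once more. The total failure probability is below $1/N$ for large $N$. ∎

### 3.3 Verification and synthesis with HMS

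To reach $V^*$, we need polynomial resolution to be sufficient. This is the counterpart of the smoothness assumption of [1]. For programs it holds automatically, as we prove in Appendix C.

**Lemma 2.** *If $M$ is tame and $r$ is subanalytic, then $V^*-V_\delta=O(\delta^\kappa)$ for some $\kappa>0$.*

Since $\kappa$ is unknown, we try several resolutions. Let $N'=\lfloor N/(2\ell)\rfloor$. For each $A=1,\dots,\ell$:

1. Run HMS$(N',A)$.
2. Compute a scheduler $\pi_A$ of resolution $(N')^{-A}$ that is $1/N$-optimal at that resolution in the learned model.
3. Evaluate $\pi_A$ with $N'$ fresh runs.

Return the scheduler with the highest empirical reward, and let $\hat V$ be that empirical reward.

**Theorem 2.** *For every tame MDP and every subanalytic reward there is $C$ such that, for all large $N$,*
$$\mathbb E[S_N]+\mathbb E|\hat V-V^*|\le\frac{\ln^CN}{\sqrt N}.$$

*Proof.* Fix $A\ge1/\kappa$ and put $\delta=(N')^{-A}$. On the event of Theorem 1, the true and learned expected rewards of every scheduler in $\Pi_\delta$ differ by at most $2\varepsilon_{N'}$. By Lemma 2, the true value of $\pi_A$ is at least
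$$V_\delta-4\varepsilon_{N'}-1/N\ \ge\ V^*-4\varepsilon_{N'}-O(1/N').$$
By Hoeffding's inequality, all $\ell$ evaluations are accurate to $\sqrt{\ln N/N'}$, except with probability $2\ell/N^2$. No candidate has true value above $V^*$. This bounds both errors. The failure events contribute $O(\ell/N)$ to the expectations. ∎

For the chains of [1], drawing the first action from $\hat\pi$ gives an initial state or parameter with expected regret $\tilde O(N^{-1/2})$, whatever the near-optimality dimension.

### 3.4 Discussion of the assumptions

**Observations.** HMS uses the states of an execution, which a bandit algorithm discards. For chains of type (a) the final verdict alone suffices, because the whole run can be regarded as one step of another program. Constants in deterministic updates are recovered from exact observations, so exactness is a real assumption.

**Constants.** The spikes of Section 2.1 are the usual hard instances for Lipschitz bandits [2], and they belong to one template. Hence $C$ and $N_0$ cannot both be uniform over a template. Theorem 2 is a convergence rate and does not provide a stopping certificate of safety.

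**Computation.** HMS treats optimization over known models as free. We make no claim about its running time.

## 4 Lower bounds

Both bounds concern one-step models in which the next state is a single bit, equal to the reward. They hold even if the algorithm knows the family of models.

**Theorem 3.** *(a) There is a template such that every algorithm has $\limsup_N\sqrt N\,\mathbb E[S_N]\ge1/32$ for some fixed $\theta$.*

*(b) For every $n$ there is a jointly Lipschitz family of success probabilities $p_\theta(a)$, with $\theta,a\in[0,1]^n$, such that every algorithm has $\mathbb E[S_N]\ge N^{-1/(n+2)-o(1)}$ along a subsequence, for some fixed $\theta$.*

*Proof.* We use $\mathrm{KL}(p\,\|\,q)\le\frac{16}3(p-q)^2$ for $q\in[\frac14,\frac34]$.

(a) Take $p_\theta(a)=\frac34-\frac12|a-\theta|$ for $\theta,a\in[0,1]$, and let $h=1/(2\sqrt N)$. The data under $\theta$ and $\theta+h$ have divergence at most $1/3$, hence total variation distance at most $1/2$.

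Let $T_\theta$ be the regret under $\theta$, truncated at $h/2$. Every output has $T_\theta+T_{\theta+h}\ge h/2$. Therefore $\mathbb E_\theta T_\theta+\mathbb E_{\theta+h}T_{\theta+h}\ge h/4$. Integrating over $\theta\in[0,\frac12]$ gives
$$\int_0^1\sqrt N\,\mathbb E_\theta T_\theta\,d\theta\ge\frac1{32}.$$
The integrand is bounded, so the reverse Fatou lemma finishes the proof.

(b) Let $e_0=1$ and $e_j=e_{j-1}/(3L_j)$, where the integers $L_j\ge4$ grow so fast that $\ln e_{j-1}/\ln e_j\to0$. Starting from $[0,1]^n$, split each level-$(j-1)$ cube into $L_j^n$ equal cells. The level-$j$ cubes have side $e_j$ and are concentric with these cells. For $\theta$ in the resulting Cantor set, lying in the cubes $C_1\supset C_2\supset\cdots$, put
$$p_\theta(a)=\tfrac14+\sum_{j\ge1}\big(e_j-\operatorname{dist}_\infty(a,C_j)\big)_+ .$$

The terms vary on disjoint regions, so $p_\theta$ is $1$-Lipschitz. Parameters that first differ at level $j$ are at least $2e_j$ apart, and their functions differ by at most $2e_j$. Thus $p$ has a Lipschitz extension to all $\theta$, with values in $[\frac14,\frac12]$.

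Choose the cubes uniformly at random, condition on $C_{j-1}$, and let $N_j=\lfloor L_j^n/(200e_j^2)\rfloor$. The series truncated after level $j-1$ differs from $p_\theta$ only inside the cell of $C_j$, and by at most $2e_j$. The divergence of the data under the truncated model from the data under $p_\theta$, averaged over $\theta$, is at most $22e_j^2N_j/L_j^n\le0.11$.

By Pinsker's inequality, an action drawn from the output lies in the correct open cell with probability at most $L_j^{-n}+\frac14\le\frac12$. Any other action loses at least $e_j$. By the reverse Fatou lemma, some $\theta$ has $\mathbb E[S_{N_j}]\ge e_j/3$ infinitely often. Finally, $\ln N_j\sim(n+2)\ln(1/e_j)$. ∎

Part (b) shows that Theorem 2 is not explained by finite dimensionality or by letting the constants depend on the model.

## 5 Conclusions

For simulators that are programs of the kinds considered here, nondeterminism costs asymptotically only a polylogarithmic factor over plain Monte Carlo. This holds for initial states, parameters and full feedback schedulers, without smoothness assumptions. Efficient implementation, unbounded horizons, and Gaussian draws that are both hidden and processed nonlinearly are not covered and deserve further study.

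## Appendix A: Definability up to logarithms

We use the following standard facts [21–23].

**(F1)** The structures $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$ are o-minimal. In each, functions of one variable are piecewise monotone, sets are Borel, sets with empty interior are null, and choice functions exist. A family of sets given by one formula has finite VC dimension, and its members have boundedly many connected components.

**(F2)** A subanalytic function of $t$ is either zero for small $t>0$ or asymptotic to $ct^\gamma$ as $t\downarrow0$, with $c\ne0$.

**(F3)** Let $\mathcal S$ be the real field with a template $F$ added. It is o-minimal and has a countable language. For real tuples $y,c$, let $\dim(y/c)$ be the least dimension of a set that contains $y$ and is *$c$-definable*, meaning definable in $\mathcal S$ using only the constants $c$. Then:

- $\dim(y,z/c)=\dim(y/c)+\dim(z/c,y)$.
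- If $\dim(y/c)=q$, then $y$ is a $c$-definable function of $q$ of its coordinates.
- Almost every $z\in\mathbb R^j$ has $\dim(z/c)=j$.
- Suppose $z\in\mathbb R^j$ has $\dim(z/c)=j$. Every $c$-definable set containing $z$ is a neighborhood of $z$. Every $c$-definable map $\Psi$ is $C^2$ near $z$, and $\dim(\Psi(z)/c)=\operatorname{rank}D\Psi(z)$.

Let $\psi(x)=x\ln(e/x)$, and let $\psi_m$ be its $m$-th iterate. These are concave increasing homeomorphisms of $[0,1]$. By induction,
$$x\le\psi_m(x)\le x\ln^m(e/x),\qquad\psi_m(x^2)\le\psi_m(x)^2.\tag{3}$$
A $[0,1]$-valued function $g$ is *nearly definable* if $\tilde g\le g\le\psi_m(\tilde g)$ for some $m$ and some definable $[0,1]$-valued $\tilde g$, called a *proxy*. If the proxy is subanalytic, we call $g$ *nearly subanalytic*.

**Lemma 3.** *Nearly definable functions are closed under finite maxima, under suprema and infima over definable families of nonempty sets, and under integration over $[0,1]$ in a variable in which they are measurable. The same holds with "subanalytic" throughout. A nearly subanalytic $g(t)$ that tends to $0$ as $t\downarrow0$ is $O(t^\kappa)$ for some $\kappa>0$.*

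*Proof.* Maxima, suprema and infima commute with $\psi_m$. For integration, put
$$h(z)=\sup_{0<\lambda\le1}\lambda\,\big|\{w\in[0,1]:\tilde g(z,w)\ge\lambda\}\big| .$$
Each of these sets is a union of boundedly many intervals. So its length, and hence $h$, belongs to the same structure as $\tilde g$. We have
$$h\le\int\tilde g\,dw\le\int_0^1\min(1,h/\lambda)\,d\lambda=\psi(h).$$
Jensen's inequality then gives $h\le\int g\,dw\le\psi_{m+1}(h)$. The last claim follows from (F2) and (3). ∎

We use two encodings of the seed. The *Box–Muller encoding* makes all coordinates uniform and keeps $F$ definable. The *compact encoding* writes each normal coordinate as $(2w-1)/(w(1-w))$ with $w\in(0,1)$. It keeps $F$ subanalytic, and the seed has a positive, bounded, Lipschitz density on an open unit cube.

## Appendix B: Proof of Lemma 1

Fix a template and write $D_\delta(\theta,\theta')$ for $D_\delta(M_\theta,M_{\theta'})$.

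**Lemma 4.** *The function $D_\delta(\theta,\theta')$ is nearly definable in $(\theta,\theta',\delta)$, for $\delta\in(0,1]$.*

*Proof.* Let $L(\alpha)$ be the product of the ratios $\Lambda$ along $\alpha$, with $L=\infty$ if any factor is infinite. For every $\pi$, induction on the steps shows that $\mathbb P_\theta^\pi(L=\infty)=0$ and that $d\mathbb P_{\theta'}^\pi=L\,d\mathbb P_\theta^\pi$ on $\{L<\infty\}$. Put
$$g(\theta,\theta',\delta)=\sup_{\pi\in\Pi_\delta}\mathbb E_\theta^\pi\,(1-\sqrt L)_+^2 .$$
This is computed by recursion (1) from a definable terminal reward. With the Box–Muller encoding, each step consists of integrals over unit intervals and a supremum over cubes. By Lemma 3, $g$ is nearly definable. So is $G=\max\{g(\theta,\theta',\delta),\,g(\theta',\theta,\delta)\}$.

Write $D=D_\delta(\theta,\theta')$. We claim that
$$D^2\le G\le\psi(D^2).\tag{4}$$
Since $1\le\sqrt L+(1-\sqrt L)_+$, the triangle inequality in $L^2(\mathbb P_\theta^\pi|_E)$ gives $\sqrt{\mathbb P_\theta^\pi(E)}\le\sqrt{\mathbb P_{\theta'}^\pi(E)}+\sqrt G$. By symmetry this proves the first inequality.

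For the second, let $E_\lambda=\{(1-\sqrt L)_+^2\ge\lambda\}$ with $\lambda\in(0,1]$. Then $\mathbb P_{\theta'}^\pi(E_\lambda)\le(1-\sqrt\lambda)^2\,\mathbb P_\theta^\pi(E_\lambda)$. The test $(\pi,E_\lambda)$ therefore shows that $\mathbb P_\theta^\pi(E_\lambda)\le\min(1,D^2/\lambda)$. Integrating over $\lambda$ and using symmetry proves (4).

If $\tilde G$ is a proxy for $G$, then (3) and (4) show that $\sqrt{\psi^{-1}(\tilde G)}$ is a proxy for $D$. ∎

Let $Q_\theta$ be the law of an execution under random testing. For $\pi\in\Pi_\delta$, the law $\mathbb P_\theta^\pi$ has a density with respect to $Q_\theta$ that is at most $\delta^{-nk}$ and does not depend on $\theta$. Since $(\sqrt p-\sqrt{p'})^2\le|p-p'|$,
$$D_\delta(\theta,\theta')^2\le\delta^{-nk}\,\mathrm{TV}(Q_\theta,Q_{\theta'}).\tag{5}$$

A *chart* is a map $\chi(c,u)\in\mathbb R^p$ that is definable in $\mathcal S$ without constants, where $c$ is a tuple of executions and $u\in(0,1)^q$ for some $q\ge0$. There are countably many charts.

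**Lemma 5.** *For every $\theta$ there is $m$ such that, with positive probability, $c\sim Q_\theta^{\otimes m}$ has the following property. There are a chart $\chi$, a point $u_0$ and $\kappa>0$ with $\chi(c,u_0)=\theta$ and*
$$\mathrm{TV}(Q_{\chi(c,u)},Q_\theta)=O(|u-u_0|^\kappa)\quad\text{as }u\to u_0 .$$

*Proof.* **Choice of the chart.** Let $q$ be the least value that $\dim(\theta/c)$ takes with positive probability, over all sample sizes $m$, and fix an $m$ attaining it. These events are Borel because the language is countable. By minimality and Fubini's theorem, almost every $c$ with $\dim(\theta/c)=q$ satisfies
$$\dim(\theta/c,y)=q\quad\text{for $Q_\theta$-almost every execution }y.\tag{6}$$
Fix such a $c$. By (F3), $\theta$ is a $c$-definable function of $q$ of its coordinates. Map these into $(0,1)$ by a fixed semialgebraic bijection with rational coefficients to obtain $u_0$. Then $\theta=\chi(c,u_0)$ for some chart, and $u_0$ and $\theta$ are $c$-definable functions of each other. If $q=0$ we are done.

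**A change of parameter can be offset by a change of seed.** Use the compact encoding. Let $w\in(0,1)^j$ collect all seeds and actions of one run of random testing, and let $\varrho$ be its density. Let $\Psi(u,w)$ be the resulting execution of $M_{\chi(c,u)}$. This map is $c$-definable.

For almost every $w$, we have $\dim(u_0,w/c)=q+j$, and $y=\Psi(u_0,w)$ satisfies (6). Additivity gives
$$\dim(y/c)+q=\dim(u_0,y/c)=q+\dim(y/c,u_0).$$
By (F3), this says that $D\Psi$ and $\partial_w\Psi$ have the same rank at $(u_0,w)$. Both ranks are constant nearby.

Let $O$ be the open subanalytic set of points near which $\Psi$ is $C^2$ and these two ranks are constant and equal. We have shown that $(u_0,w)\in O$ for almost every $w$. On $O$ define
$$\Xi=-(\partial_w\Psi)^+\,\partial_u\Psi,$$
where $+$ denotes the pseudoinverse. Constant rank makes $\Xi$ a $C^1$ subanalytic map. Equality of the ranks gives $\partial_u\Psi+\partial_w\Psi\,\Xi=0$.

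**Transport.** Let $K_\eta$ be the compact set of points at distance at least $\eta$ from $\mathbb R^{q+j}\setminus O$. By (F2), there is $a>0$ with $\|\Xi\|+\|\partial_w\Xi\|\le\eta^{-a}$ on $K_\eta$ for small $\eta$. Put $Y_\eta=\{w:(u_0,w)\in K_{2\eta}\}$. The measure of its complement in the seed cube tends to zero. By Lemma 3 it is $O(\eta^{\gamma})$ for some $\gamma>0$.

Let $h=u-u_0$ be small and put $\eta=|h|^{1/(a+2)}$. For $w\in Y_\eta$, solve
$$\dot w(\tau)=\Xi(u_0+\tau h,w(\tau))\,h,\qquad w(0)=w .$$
While the point $(u_0+\tau h,w(\tau))$ remains in $K_\eta$, we have $|\dot w|\le\eta^2$. So the point moves by at most $2\eta^2<\eta$ and stays in $K_\eta$ up to $\tau=1$.

The flow map $T(w)=w(1)$ is injective and satisfies $|T(w)-w|\le\eta^2$. Liouville's formula gives $\det DT=1+O(\eta^2)$. Also $\Psi$ is constant along the flow, so $\Psi(u,T(w))=\Psi(u_0,w)$. Hence, for every event $E$,
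$$Q_{\chi(c,u)}(E)\ \ge\int_{Y_\eta\cap\{\Psi(u_0,\cdot)\in E\}}\varrho(T(w))\det DT(w)\,dw\ \ge\ Q_\theta(E)-O(\eta^{\gamma}+\eta^2).$$
The error term does not depend on $E$, which proves the lemma. ∎

*Proof of Lemma 1.* **The pieces.** Fix a chart $\chi$ and identify $u$ with the model $M_{\chi(c,u)}$. By Lemma 4, $\Delta_t(u,u')$ has a proxy $\tilde\Delta$ that is definable in $(c,u,u',t)$. Put
$$U(u,t)=\{u'\in(0,1)^q:\tilde\Delta(c,u,u',t)\le t\}.$$
By Lemma 3, the volume $|U(u,t)|$ has a proxy $v(u,t)$, definable in $(c,u,t)$. Let $\varphi$ be an iterate of $\psi$ that serves for both proxies. Then
$$\{\Delta_t(u,\cdot)\le t\}\subseteq U(u,t)\subseteq\{\Delta_t(u,\cdot)\le\varphi(t)\},\qquad v\le|U|\le\varphi(v).\tag{7}$$
In particular $v(u,1)=1$. For each integer $b\ge1$, define the piece
$$Z_{\chi,b}(c)=\big\{u:\ v(u,t)\le b\,(t/\sigma)^b\,v(u,\sigma)\ \text{ whenever }0<\sigma\le t\le1\big\}.$$
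Taking $t=1$ shows that its members satisfy $v(u,\sigma)\ge\sigma^b/b$.

**Regularity.** Let $u_1,\dots,u_L\in Z_{\chi,b}(c)$ be as in Definition 2 at scale $t$. Define $\sigma$ by $\varphi(\sigma)=t/4$, and let $t'=\min(1,13t)$. By (3), $\sigma\le t/4$ and $t'/\sigma$ is at most polylogarithmic in $e/t$.

By (7), every point of $U(u_i,\sigma)$ is within $t/4$ of $u_i$ in $\Delta_\sigma$. Since $\Delta_\sigma\ge\Delta_{t/2}$, these sets are pairwise disjoint. Their points are also within $12t+t/4$ of every $u_l$ in $\Delta_t\ge\Delta_{t'}$. So they all lie in $U(u_l,t')$, for each $l$.

Choose $l$ to minimize $v(u_l,\sigma)$. By (7), (3) and the definition of the piece,
$$L\,v(u_l,\sigma)\le\varphi\big(v(u_l,t')\big)\le b\,(t'/\sigma)^b\,v(u_l,\sigma)\,\ln^{O(1)}\!\big(eb/t'^{\,b}\big).$$
Since $v(u_l,\sigma)>0$, we get $L\le C\ln^C(e/t)$, with $C$ independent of $c$ and $t$.

**Every model is covered.** Take $c,\chi,u_0$ from Lemma 5. By (5) and (7), for small $t$ the set $U(u_0,t)$ contains a ball around $u_0$ whose radius is a fixed power of $t$. Hence $v(u_0,t)\ge t^a$ for some integer $a$ and all small $t$.

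The definable function $f(t)=v(u_0,t)/t^{a+1}$ tends to infinity as $t\downarrow0$. By (F1), it is nonincreasing on some interval $(0,t_0]$. For $t\ge t_0$, the set $U(u_0,t)$ contains $\{\Delta_{t_0}(u_0,\cdot)\le t_0\}$, which is a neighborhood of $u_0$. So on $[t_0,1]$ the function $f$ lies between two positive constants.

It follows that $f(t)\le C'f(\sigma)$ whenever $\sigma\le t\le1$, for some $C'$. Thus $u_0\in Z_{\chi,b}(c)$ for $b\ge\max(C',a+1)$.

With positive probability, then, $\theta$ lies in one of the countably many sets $\chi(c,Z_{\chi,b}(c))$. Each of these events is definable in $c$, hence Borel, and one of them has positive probability. ∎

## Appendix C: Proof of Lemma 2

Use the compact encoding, and let $K$ bound the density of the seed of one step. Write $h\cdot(a,w)$ for the history $h$ extended by the action $a$ and the state produced by the seed $w$. For two histories of the same length, define $G_k^\delta(h,h')=|r(h)-r(h')|$ and
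$$G_t^\delta(h,h')=\sup_C\ \operatorname*{avg}_{a\in C}\ \inf_{\operatorname{side}(C')\ge\delta}\ \operatorname*{avg}_{a'\in C'}\int G_{t+1}^\delta\big(h\cdot(a,w),\,h'\cdot(a',w)\big)\,dw .$$
This measures how well a scheduler of resolution $\delta$ can imitate one of arbitrary resolution. As in (1), these functions are Borel for each $\delta$. By Lemma 3, they are nearly subanalytic in $(\delta,h,h')$.

Backward induction gives
$$W_t^0(h)-W_t^\delta(h')\le K^{k-t}\,G_t^\delta(h,h').$$
Indeed, for each action $a$ at $h$, bound $W_t^\delta(h')$ from below using any admissible cube $C'$, and couple the two steps through the same seed. Then take the infimum over $C'$, the average over $a\in C$, and the supremum over $C$.

Therefore $V^*-V_\delta\le K^kG_0^\delta(x_0,x_0)$. By the last part of Lemma 3, it suffices to show that $G_0^\delta(x_0,x_0)\to0$ as $\delta\downarrow0$. This follows from the case $t=0$ of the next claim.

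**Claim.** *For each $t$ and $\eta>0$, there are a finite subanalytic partition of the histories of length $t$ and Borel functions $e^\delta$ with values in $[0,1]$, tending pointwise to $0$ as $\delta\downarrow0$, such that*
$$G_t^\delta(h,h')\le\eta+e^\delta(h')\quad\text{whenever $h,h'$ are in the same class.}$$

For $t=k$, partition by the value of $r$ into intervals of length $\eta$ and take $e^\delta=0$.

Suppose the claim holds for $t+1$ with $\eta/2$. Consider the sets of seeds
$$\{w:\ h\cdot(a,w)\text{ and }h'\cdot(a',w)\text{ lie in different classes}\}.$$
They form a subanalytic family, which has finite VC dimension by (F1). By the $\varepsilon$-net theorem [24], some finite set of seeds meets every member of measure greater than $\eta/2$.

Define the *type* of $(h,a)$ as the list of classes of $h\cdot(a,w)$ over this finite set of seeds. Two pairs of the same type lead to the same class, except on a set of seeds of measure at most $\eta/2$. Define the class of $h$ as the set of types whose actions at $h$ form a set with nonempty interior. This gives a finite subanalytic partition.

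For each $h'$ and each type $\tau$ in its class, choose subanalytically a cube $C(h',\tau)$ of actions of that type. If $h$ is in the same class as $h'$, then by (F1) almost every action at $h$ has one of these types. Answer it with the corresponding cube. Once $\delta$ is below the sides of these finitely many cubes,
$$G_t^\delta(h,h')\le\frac\eta2+\frac\eta2+\max_\tau\ \operatorname*{avg}_{a'\in C(h',\tau)}\int e^\delta\big(h'\cdot(a',w)\big)\,dw .$$
Take the last term as the new $e^\delta(h')$, and set it to $1$ for larger $\delta$. It tends to $0$ by dominated convergence. This proves the claim and Lemma 2. ∎
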